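# Independent component analysis and the minimax rate for the factorization measure

Claude

*Autonomous unpublished manuscript*

## Abstract

In independent component analysis (ICA), the squared $L_2$ distance between the mixed density and the product of its marginals is an exact contrast. For sources of Besov smoothness $s$ in dimension $d$, Barbedor (2006) estimated it with mean squared error $n^{-1}+n^{-8s/(4s+d)}$. We show that the minimax mean squared error in the ICA model has order
$$n^{-1}+\left(\frac{\log n}{n^2}\right)^{4s/(4s+1)}$$
for every $d\ge2$. The parametric rate thus holds exactly when $s>1/4$. The logarithm is necessary, and is caused by the unknown mixing matrix. A single Haar wavelet estimator attains the rate for all $s$, uniformly over the candidate demixing matrices.

## 1. Introduction

Signals recorded by an array of sensors, like scores on a battery of tests, are often modelled as mixtures of unobserved and unrelated causes. ICA seeks those causes when the mixture is linear. Since Comon (1994), the usual method has been to optimize a contrast measuring the dependence between the coordinates of a linear transform of the data. Cardoso (1999) built contrasts from cumulants, and Bach and Jordan (2002) from reproducing kernels. For smooth sources, Samarov and Tsybakov (2004) and Chen and Bickel (2006) estimated the mixing directions at the parametric rate.

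We observe $n$ independent copies of $X=AS\in\mathbb R^d$, $d\ge2$. The invertible matrix $A$ is unknown, and so is the product density $f$ of $S$. Write $f_A$ for the density of $X$, and $p^\star$ for the product of the marginals of a density $p$. We study the factorization measure $K_\star$, which goes back to Rosenblatt (1975), and the contrast $K(W)$ of a candidate demixing matrix $W$:
$$K_\star=\int(f_A-f_A^\star)^2,\qquad K(W)=\int(f_{WA}-f_{WA}^\star)^2 .$$
Thus $K_\star=K(I)$. Rates are stated for the mean squared error.

### Estimation of quadratic functionals

For a univariate density of smoothness $s$, the minimax rate for $\int f^2$ is $n^{-1}+n^{-8s/(4s+1)}$ (Bickel and Ritov, 1988; see also Birgé and Massart, 1995). Kerkyacharian and Picard (1996) and Tchetgen et al. (2008) reached the same rate for $\int f^3$ by discarding suitable products of fine scales. Robins et al. (2017) developed this truncation for other functionals. Adaptation to an unknown $s<1/4$ replaces $n^{-2}$ with $n^{-2}\log n$ (Efromovich and Low, 1996; Giné and Nickl, 2008; see Mukherjee et al., 2015, for higher powers).

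In dimension $d$, the exponent becomes $8s/(4s+d)$. The same exponent governs the factorization measure of an unstructured density: the optimal $L_2$ separation for testing independence is $n^{-2s/(4s+d)}$ (Li and Yuan, 2019; Berrett et al., 2021; Albert et al., 2022).

### Wavelet ICA

Barbedor (2005) introduced a wavelet version of $K_\star$. The main result of Barbedor (2006) is that split-sample U-statistics estimate $K_\star$ at the rate $n^{-1}+n^{-8s/(4s+d)}$ when $f\in B_{s2\infty}$. We know of no better rate for $K_\star$ in the ICA model. Those estimators do not exploit the independence of the sources.

Using this independence, we remove $d$ from the exponent and determine the minimax rate up to constants. The gain is a power of $n$ for every $s<d/4$. The argument has three parts.

- Of the three terms of $\int(f_A-f_A^\star)^2$, only $\int f_A^2$ has a $d$-dimensional rate. We estimate the other two at a one-dimensional rate, using a three-level truncation in the spirit of the work on $\int f^3$.
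- In the ICA model, $\int f_A^2$ is the maximum over $W$ of a combination of these other two terms, so no preliminary estimate of $A$ is needed. A term independent of $W$ drops out here, as the joint entropy does in mutual information contrasts and $\int f^2$ does in least squares cross-validation (Rudemo, 1982).
- Maximizing over $W$ costs a logarithm when $s\le1/4$, and we prove that every estimator pays it.

The closest structural result is due to Lepski and Rebelles (2020). They estimate, at a point, a bivariate Hölder density that factorizes after an unknown rotation, and obtain a one-dimensional rate with a logarithmic price. Our lower bound combines their idea of mixing over rotations with the classical random-sign prior, much as in multichannel detection (Ingster and Lepski, 2003). Their construction perturbs a rotation-invariant Gaussian density, which is unavailable for compactly supported sources.

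Section 2 fixes notation. Section 3 defines the estimator and states the main result, Proposition 3.2. Sections 4 and 5 prove the upper and lower bounds, with supporting propositions and lemmas in two appendices.

## 2. Notations

Superscripts denote coordinates. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm.

- **Wavelets.** Let $\varphi=1_{[0,1)}$ and $\psi=1_{[0,1/2)}-1_{[1/2,1)}$ be the Haar functions, and $\varphi_{ik}=2^{i/2}\varphi(2^i\cdot-k)$. The orthogonal projection $P_i$ on the span of $(\varphi_{ik})_k$ averages over dyadic intervals of length $2^{-i}$. On functions of several variables, $P_i^\ell$ is $P_i$ acting on coordinate $\ell$.

- **Besov spaces.** Put $|f|_s=\sup_{t\ne0}|t|^{-s}\|\Delta_t^{\lfloor s\rfloor+1}f\|_2$, where $\Delta_tf=f(\cdot+t)-f$. Then $\|f\|_2+|f|_s$ is a norm on $B_{s2\infty}(\mathbb R^d)$. Let $\mathcal B_s$ be the set of densities supported in $[-1,1]^d$ with $\|f\|_\infty\le L$ and $|f|_s\le L$. Compact support and boundedness are also used in the risk bounds of Barbedor (2006).

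- **Parameters.** For a fixed $\kappa\ge1$, let
$$\mathcal M=\{W:\|W\|\le\kappa,\ \|W^{-1}\|\le\kappa\},\qquad \Theta_s=\{(A,f):A\in\mathcal M,\ f\in\mathcal B_s,\ f=f^\star\}.$$

- **Constants.** The letter $c$ denotes constants depending only on $(d,\kappa,L)$. The letter $C$, and the meaning of "$n$ large", may also depend on $s$. We set
$$\sigma=\min(s,1/2),\qquad r_n=n^{-1/2}+\big(\sqrt{\log n}/n\big)^{4s/(4s+1)}.$$
The embedding $B_{s2\infty}\subset B_{\sigma2\infty}$ (Triebel, 1992) gives $\|\Delta_tf\|_2\le C|t|^\sigma$ for $f\in\mathcal B_s$.

- **Regular families.** A family $(u_W)_{W\in\mathcal M}$ of functions on $\mathbb R^r$ is *regular* if every $u_W$ vanishes outside $[-C,C]^r$ and
$$\|u_W\|_\infty\le C,\qquad\|\Delta_tu_W\|_2\le C|t|^\sigma,\qquad\|u_W-u_{W'}\|_2\le C\|W-W'\|^\sigma .$$
A single function is regular if the constant family is.

## 3. Estimating the factorization measure

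For $W\in\mathcal M$, let $Y=WX$. Its density is $f_{WA}$, with marginals $g_1,\dots,g_d$ whose dependence on $W$ is left implicit. For nonempty $\Lambda\subset\{1,\dots,d\}$, put $Y^\Lambda=(Y^\ell)_{\ell\in\Lambda}$ and
$$T_\Lambda(W)=E\prod_{\ell\in\Lambda}g_\ell(Y^\ell).$$
In particular $T_{\{\ell\}}=\int g_\ell^2$ and $T_{\{1,\dots,d\}}=\int f_{WA}f_{WA}^\star$. Define
$$G(W)=|\det W|\Big(2T_{\{1,\dots,d\}}(W)-\prod_{\ell=1}^dT_{\{\ell\}}(W)\Big).\tag{1}$$

**Proposition 3.1 (Variational form of the contrast)**

*For $A,W\in\mathcal M$ and $f\in\mathcal B_s$, we have $|\det W|K(W)=\|f_A\|_2^2-G(W)$. If $f$ is a product density, then*
$$K(W)=|\det W|^{-1}\Big(\max_{V\in\mathcal M}G(V)-G(W)\Big).$$

*Proof.* Expand the square in $K(W)$ and use $|\det W|\,\|f_{WA}\|_2^2=\|f_A\|_2^2$. This gives the first identity, and hence $G\le\|f_A\|_2^2$. If $f$ is a product, then $K(A^{-1})=0$, so equality holds at $A^{-1}\in\mathcal M$. ∎

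### Sample split

As in Barbedor (2006), we use $d+1$ disjoint subsamples $\tilde R^0,\dots,\tilde R^d$ of size $m=\lfloor n/(d+1)\rfloor$. For $\ell\ge1$, let
$$\hat g_{\ell,i}=\sum_k\Big(\frac1m\sum_{X\in\tilde R^\ell}\varphi_{ik}\big((WX)^\ell\big)\Big)\varphi_{ik}.$$
This histogram is a probability density with mean $P_ig_\ell$.

### The estimators

For $J\subset\Lambda$, put $i(J)=4j$ if $|J|=1$ and $i(J)=3j$ if $|J|=2$. Define
$$\hat F_j=\sum_{J\subset\Lambda,\ |J|\le2}\ \bigotimes_{\ell\in J}\big(\hat g_{\ell,i(J)}-\hat g_{\ell,2j}\big)\otimes\bigotimes_{\ell\in\Lambda\setminus J}\hat g_{\ell,2j},\tag{2}$$
where the factor indexed by $\ell$ acts on coordinate $\ell$. Starting from level $2j$, one coordinate may thus be refined to level $4j$, or two coordinates to level $3j$. Set
$$\hat T_{\Lambda,j}(W)=\frac1m\sum_{X\in\tilde R^0}\hat F_j\big((WX)^\Lambda\big).$$

### Bias variance trade-off

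Let $\mathcal M_n\subset\mathcal M$ be an $n^{-4}$-net with at most $cn^{4d^2}$ points, and let $\pi W$ be a point of the net nearest to $W$. Put
$$\mathcal J_n=\Big\{j\in\mathbb N:\frac n{\log n}\le2^{4j}\le\frac{n^2}{\log^3n}\Big\},\qquad v_j=\frac{2^{2j}\sqrt{\log n}}n .$$
We choose the level by the method of Lepski (1990). For each $\Lambda$, let $\hat\jmath$ be the smallest $j\in\mathcal J_n$ such that
$$\max_{W\in\mathcal M_n}|\hat T_{\Lambda,j}(W)-\hat T_{\Lambda,j'}(W)|\le\tau v_{j'}\quad\text{for all }j'\in\mathcal J_n,\ j'\ge j.$$
The constant $\tau=\tau(d,\kappa,L)$ is fixed in the proof of Proposition 4.1.

Let $\hat T_\Lambda$ be $\hat T_{\Lambda,\hat\jmath}$ clipped to $[0,\tau]$, and obtain $\hat G$ by substituting the $\hat T_\Lambda$ in (1). Our estimator is
$$\hat K(W)=|\det W|^{-1}\Big(\max_{V\in\mathcal M_n}\hat G(V)-\hat G(\pi W)\Big).$$
It does not depend on $s$.

**Proposition 3.2 (Minimax rate in the ICA model)**

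*Let $d\ge2$, $\kappa\ge1$ and $s>0$. For $n$ large,*
$$\sup_{\Theta_s}\ E\sup_{W\in\mathcal M}\big(\hat K(W)-K(W)\big)^2\le Cr_n^2 .$$
*If $L\ge L_0(d,s)$, then also*
$$\inf_{\tilde K}\ \sup_{\Theta_s}\ E(\tilde K-K_\star)^2\ge C^{-1}r_n^2,$$
*where the infimum is over all estimators.*

| Statistic | $s\le1/4$ | $1/4<s<d/4$ | $s\ge d/4$ |
|---|---|---|---|
| Plug-in (Barbedor, 2006) | $n^{-4s/(4s+d)}$ | $n^{-4s/(4s+d)}$ | $n^{-4s/(4s+d)}$ |
| Split sample (Barbedor, 2006) | $n^{-8s/(4s+d)}$ | $n^{-8s/(4s+d)}$ | $n^{-1}$ |
| $\hat K$ (minimax, adaptive) | $(n^{-2}\log n)^{4s/(4s+1)}$ | $n^{-1}$ | $n^{-1}$ |
| $A$ and $s$ known (Proposition 4.3) | $n^{-8s/(4s+1)}$ | $n^{-1}$ | $n^{-1}$ |

*Table 1. Mean squared error bounds for $K_\star$.*

*Proof.* The upper bound is Proposition 4.2, in which the minimum is zero on $\Theta_s$. The lower bound follows from Proposition 5.1 when $s>1/4$, and from Proposition 5.2 when $s\le1/4$. ∎

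A maximizer $\hat W$ of $\hat G$ on $\mathcal M_n$ has $\hat K(\hat W)=0$. Its exact contrast therefore satisfies $EK(\hat W)^2\le Cr_n^2$.

## 4. Risk upper bounds

The first two propositions do not require $f$ to be a product.

**Proposition 4.1 (Risk upper bound, marginal and cross terms)**

*For $A\in\mathcal M$, $f\in\mathcal B_s$, nonempty $\Lambda$ and $n$ large,*
$$E\max_{W\in\mathcal M_n}\big(\hat T_\Lambda(W)-T_\Lambda(W)\big)^2\le Cr_n^2 .$$

*Proof.* Propositions A.1 and A.2 give a process $Z$ that does not depend on $j$, and an event of probability at least $1-n^{-1}$ on which
$$|\hat T_{\Lambda,j}(W)-T_\Lambda(W)-Z(W)|\le C_12^{-8j\sigma}+c_0v_j\qquad(W\in\mathcal M_n,\ j\in\mathcal J_n).$$
Moreover $E\max_{\mathcal M_n}Z^2\le C/n$. Since $T_\Lambda\le c$, we may fix $\tau=\tau(d,\kappa,L)$ larger than both $2(c_0+1)$ and all values of $T_\Lambda$.

Let $j_\star$ be the smallest $j\in\mathcal J_n$ with $C_12^{-8j\sigma}\le v_j$. It exists for $n$ large, because at the largest level $v_j\ge1/(4\log n)$ while $2^{-8j\sigma}$ is polynomially small.

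If $j_\star=\min\mathcal J_n$, then $v_{j_\star}\le4n^{-1/2}$. Otherwise the inequality fails at $j_\star-1$, which gives $2^{2j_\star(1+4\sigma)}\le Cn/\sqrt{\log n}$ and hence
$$v_{j_\star}\le C\big(\sqrt{\log n}/n\big)^{4\sigma/(4\sigma+1)}.$$
In both cases $v_{j_\star}\le Cr_n$.

On the event above, $|\hat T_{\Lambda,j_\star}-\hat T_{\Lambda,j'}|\le2(c_0+1)v_{j'}$ for all $j'\ge j_\star$. So $\hat\jmath\le j_\star$, and the selection rule gives $|\hat T_{\Lambda,\hat\jmath}-\hat T_{\Lambda,j_\star}|\le\tau v_{j_\star}$. Clipping does not increase the error, so
$$\max_{\mathcal M_n}|\hat T_\Lambda-T_\Lambda|\le\max_{\mathcal M_n}|Z|+2\tau v_{j_\star}.$$
Off the event the error is at most $\tau$, which contributes at most $\tau^2/n$ to the risk. ∎

**Proposition 4.2 (Risk upper bound, whole contrast)**

*For $A\in\mathcal M$, $f\in\mathcal B_s$ and $n$ large,*
$$E\sup_{W\in\mathcal M}\Big(\hat K(W)-K(W)+|\det W|^{-1}\min_{V\in\mathcal M}|\det V|K(V)\Big)^2\le Cr_n^2 .$$

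*Proof.* Expression (1) is Lipschitz in the $T_\Lambda\in[0,\tau]$. Hence $\delta=\max_{\mathcal M_n}|\hat G-G|$ satisfies $E\delta^2\le Cr_n^2$. Lemma B.1 gives $|G(W)-G(\pi W)|\le Cn^{-4\sigma}\le Cr_n$. Therefore both
$$\Big|\max_{\mathcal M_n}\hat G-\max_{\mathcal M}G\Big|\quad\text{and}\quad|\hat G(\pi W)-G(W)|$$
are at most $\delta+Cr_n$. By Proposition 3.1,
$$\max_{\mathcal M}G-G(W)=|\det W|K(W)-\min_{V\in\mathcal M}|\det V|K(V).$$
Dividing by $|\det W|\ge\kappa^{-d}$ concludes the proof. ∎

**Proposition 4.3 (Risk upper bound, known mixing matrix)**

*If $A$ and $s$ are known, then $K_\star$ can be estimated on $\Theta_s$ with mean squared error at most $C(n^{-1}+n^{-8s/(4s+1)})$.*

*Proof.* Here $K_\star=G(A^{-1})-G(I)$. At these two matrices, use the clipped $\hat T_{\Lambda,j}$, where $j$ is the largest integer with $2^{4j}\le n^{2/(4\sigma+1)}$.

Consider decomposition (6) of Appendix 1. The subsamples are independent and $2^{2j}\le n$, so
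$$E\|\hat H\|_2^2\le\prod_\ell\big(\|g_\ell\|_2^2+2^{i^\ell}/m\big)\le c(1+2^{4j}/n).$$
Conditioning on the other subsamples, the first term of (6) has second moment at most $c(n^{-1}+2^{4j}n^{-2})$. Each of the other terms has second moment at most $c/n$, because $\hat\gamma_\ell$ is bounded by $c$.

With Proposition A.1, the risk is at most $C(n^{-1}+2^{4j}n^{-2}+2^{-16j\sigma})$. Our choice of $j$ gives the stated order. ∎

### Implementation issues

At fixed $W$ and $j$, the estimators involve only univariate histograms. Sorting evaluates them in $O(n\log n)$ operations, with a factor polynomial in $d$, and no array of size $2^{jd}$ is formed.

The search over $\mathcal M_n$ is polynomial in $n$ for fixed $d$, but too large for practical use. The threshold $\tau$ requires bounds on $L$ and $\kappa$. The constants in the risk bounds still depend on $d$.

## 5. Risk lower bounds

We use the following standard reduction. Let $\mathbb P$ be the law of the sample at a parameter where $K_\star=k_0$. Let $\mathbb Q$ be a mixture of laws of the sample at parameters where $|K_\star-k_0|\ge\delta$. Considering the test $\{|\tilde K-k_0|\ge\delta/2\}$ shows that
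$$\sup_{\Theta_s}E(\tilde K-K_\star)^2\ge\frac{\delta^2}8\big(1-\mathrm{TV}(\mathbb P,\mathbb Q)\big).\tag{3}$$

Fix a density $f_0=\phi^2$, where $\phi\in C^\infty(\mathbb R)$ is positive on $(-1,1)$ and zero elsewhere. Our mixing matrices are rotations of the first two coordinates, so they belong to $\mathcal M$ for every $\kappa\ge1$. Sources $3,\dots,d$ have density $f_0$. They leave likelihood ratios unchanged and multiply $K_\star$ by $\|f_0\|_2^{2(d-2)}$. We may therefore compute with $d=2$.

Put $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$, and let $X=S^1e_\theta+S^2e_\theta^\perp$. When both sources have density $f_0$, the density of $X$ is
$$p_\theta(x)=f_0(e_\theta\cdot x)\,f_0(e_\theta^\perp\cdot x).$$
It is supported in the centred disc $D$ of radius $\sqrt2$, and
$$\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_\infty\le C|\theta-\theta'|.\tag{4}$$
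Write $\mathcal K(p)=\int(p-p^\star)^2$.

**Proposition 5.1 (Risk lower bound, parametric term)**

*For $s>0$, $L\ge L_0(d,s)$ and $n$ large, the minimax risk for $K_\star$ is at least $1/(Cn)$.*

*Proof.* Take $L_0$ large enough that $f_0^{\otimes d}\in\mathcal B_s$. We have $\mathcal K(p_0)=0$. Under $p_{\pi/4}$, the events $\{X^1>1\}$ and $\{X^2>1\}$ have positive probability. They are disjoint, since $X^1+X^2=\sqrt2S^1<2$. Hence $\mathcal K(p_{\pi/4})>0$.

Cut $[0,\pi/4]$ into $N$ equal intervals. The endpoints $\theta,\theta'$ of one of them satisfy $|\mathcal K(p_\theta)-\mathcal K(p_{\theta'})|\ge\mathcal K(p_{\pi/4})/N$. By (4), the squared Hellinger distance between the two laws of the sample is at most $Cn/N^2$. Take $N=\lceil C'\sqrt n\rceil$ with $C'$ large enough that the total variation distance is at most $1/2$, and apply (3). ∎

**Proposition 5.2 (Risk lower bound, logarithmic term)**

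*For $0<s\le1/4$, $L\ge L_0(d,s)$ and $n$ large, the minimax risk for $K_\star$ is at least $C^{-1}(n^{-2}\log n)^{4s/(4s+1)}$.*

*Proof.*

**Construction.** Let $\beta\in(0,1]$ be a constant to be chosen. Until it is chosen, the constants $C$ do not depend on it. Put
$$N=\big\lceil(n^2/\log n)^{1/(4s+1)}\big\rceil,\quad h=\frac1{2N},\quad a=\beta h^s,\quad M=\lfloor n^{1/16}\rfloor,\quad\eta=M^2h.$$
Since $s\le1/4$, we have $h\le\sqrt{\log n}/n$ and $h^{1+s}\le(n^{-2}\log n)^{5/8}$. Consequently
$$n\eta^2\to0,\qquad na\eta\to0,\qquad\eta/a^2\to0,\qquad n^2a^4h\le\beta^4\log n.\tag{5}$$

For $\omega\in\{-1,1\}^N$, define
$$u_\omega(t)=a\sum_{k=0}^{N-1}\omega_k\,\psi(t/h-k).$$
This function has mean zero, has modulus $a$ on $[0,1/2)$, and vanishes elsewhere. So $f_0+u_\omega$ is a density for $n$ large. Also
$$\|\Delta_tu_\omega\|_2^2\le Ca^2\min(1,|t|/h)\le C|t|^{2s}.$$
Hence $(f_0+u_\omega)\otimes f_0^{\otimes(d-1)}\in\mathcal B_s$ when $L_0$ is large enough.

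The null density is $p=p_{\pi/4}$. The alternatives are
$$p_{\theta,\omega}=p_\theta+U_{\theta,\omega},\qquad U_{\theta,\omega}(x)=u_\omega(e_\theta\cdot x)\,f_0(e_\theta^\perp\cdot x).$$
We draw $\theta$ uniformly from $\{\pi/4+iMh:1\le i\le M\}$, and independently $\omega$ uniformly from $\{-1,1\}^N$. Let $\mathbb Q$ be the resulting law of the sample. Note that $|\theta-\pi/4|\le\eta$.

**Separation.** For a Lipschitz function $\chi$, we have $|\int u_\omega\chi|\le ah\,\mathrm{Lip}(\chi)$. Each coordinate of $X$ has the form $\alpha S^1+\alpha'S^2$ with $|\alpha|\le1$ and $|\alpha'|\ge1/2$. Its density is therefore the integral of the density of $S^1$ against a function with Lipschitz constant at most $C$. So the marginals of $p_{\theta,\omega}$ and $p_\theta$ differ by at most $Cah$ uniformly, and
$$\|p_{\theta,\omega}^\star-p_\theta^\star\|_2\le Cah.$$
The function $p_\theta-p_\theta^\star$ also has Lipschitz constant at most $C$. Integrating first along $e_\theta$ gives
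$$\Big|\int U_{\theta,\omega}\,(p_\theta-p_\theta^\star)\Big|\le Cah.$$
Finally, $|\mathcal K(p_\theta)-\mathcal K(p)|\le C\eta$ by (4), and $\|U_{\theta,\omega}\|_2^2=a^2\|f_0\|_2^2/2$. Expanding the square and using (5), we get for $n$ large
$$\mathcal K(p_{\theta,\omega})-\mathcal K(p)\ge\tfrac12a^2\|f_0\|_2^2-C\eta\ge\tfrac14a^2\|f_0\|_2^2 .$$

**A dominating density.** The supports of the $p_\theta$ differ, so we compare both hypotheses with
$$\bar p=\frac{p+\eta^21_D}{1+2\pi\eta^2}.$$
For $|\theta-\pi/4|\le\eta$, inequality (4) gives $p_\theta\le C\bar p$ and $|\sqrt{p_\theta}-\sqrt{\bar p}|\le C\eta$. Hence $|p_\theta-\bar p|\le C\eta\sqrt{\bar p}$. In particular $\chi^2(p,\bar p)\le C\eta^2$, so $\mathrm{TV}(p^{\otimes n},\bar p^{\otimes n})\to0$ by (5).

Since $f_0$ is bounded below on $[0,1/2]$, we have $f_0(e_\theta^\perp\cdot x)\le C\bar p(x)$ whenever $e_\theta\cdot x\in[0,1/2]$. Thus $|U_{\theta,\omega}|\le Ca\bar p$. It follows that
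$$\int_D\frac{p_{\theta,\omega}\,p_{\theta',\omega'}}{\bar p}=1+\int_D\frac{(p_{\theta,\omega}-\bar p)(p_{\theta',\omega'}-\bar p)}{\bar p}\le1+C(\eta^2+a\eta)+\omega^T\Gamma\omega',$$
where the matrix $\Gamma=\Gamma(\theta,\theta')$ has entries
$$\Gamma_{kk'}=a^2\int_D\psi\Big(\frac{e_\theta\cdot x}h-k\Big)\psi\Big(\frac{e_{\theta'}\cdot x}h-k'\Big)\frac{f_0(e_\theta^\perp\cdot x)\,f_0(e_{\theta'}^\perp\cdot x)}{\bar p(x)}\,dx.$$

**Norms of $\Gamma$.** The last fraction is at most $C$ wherever the integrand is nonzero. So $|\Gamma_{kk'}|$ is at most $Ca^2$ times the area of the intersection of $D$ with two strips of width $h$. Strips of the same direction are disjoint. Hence every row and column of $\Gamma$ has absolute sum at most $Ca^2h$, and
$$\|\Gamma\|\le Ca^2h,\qquad\sum_{k,k'}|\Gamma_{kk'}|\le Ca^2 .$$
Each area is at most $Ch$. When $\theta\ne\theta'$, it is also at most $h^2/|\sin(\theta-\theta')|\le2h/M$. Multiplying the largest entry by the sum of the entries, and using (5), gives
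$$n^2\|\Gamma\|_{HS}^2\le\begin{cases}C\beta^4\log n&\text{if }\theta=\theta',\\ CM^{-1}\log n&\text{if }\theta\ne\theta'.\end{cases}$$
Also $n^2\|\Gamma\|^2\le Ch\log n\to0$.

**Conclusion.** Let $(\theta',\omega')$ be an independent copy of $(\theta,\omega)$. Using $1+x\le e^x$, then (5) and Lemma B.4,
$$1+\chi^2(\mathbb Q,\bar p^{\otimes n})=E\Big(\int_D\frac{p_{\theta,\omega}\,p_{\theta',\omega'}}{\bar p}\Big)^n\le e^{o(1)}\Big(\frac{n^{C\beta^4}}M+e^{CM^{-1}\log n}\Big).$$
Choose $\beta$ with $C\beta^4<1/16$. The right side then tends to $1$, so $\mathrm{TV}(\mathbb Q,p^{\otimes n})\to0$. Inequality (3) gives a lower bound of order $a^4\asymp(n^{-2}\log n)^{4s/(4s+1)}$. ∎

## Appendix 1 – Propositions

Fix $A\in\mathcal M$, $f\in\mathcal B_s$ and $\Lambda$. Let $q$ be the density of $Y^\Lambda$, and set
$$F=\bigotimes_{\ell\in\Lambda}g_\ell,\qquad\gamma_\ell(y^\ell)=\int q(y)\prod_{\ell'\in\Lambda\setminus\{\ell\}}g_{\ell'}(y^{\ell'})\,dy^{\ell'}.$$
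Then $T_\Lambda=\int qF$. By Lemma B.1, the functions $q$, $g_\ell$, $F$ and $\gamma_\ell$ form regular families in $W$. Their supremum norms and supports are bounded by a constant $c$ that does not depend on $s$.

Let $F_j$ be given by (2) with $P_ig_\ell$ in place of $\hat g_{\ell,i}$. Write $\nu_\ell[u]$ for the empirical mean of $u$ over $\tilde R^\ell$ minus its expectation. If $u$ depends on other subsamples, they are held fixed in this expectation.

Expanding (2) writes $\hat F_j$ as a sum of at most $c$ terms $\pm\hat H$, where
$$\hat H=\bigotimes_{\ell\in\Lambda}\hat g_{\ell,i^\ell}.$$
In each term, all levels $i^\ell$ equal $2j$, except for either one level equal to $4j$ or at most two levels equal to $3j$. The signs sum to $1$, as one sees by replacing every histogram with the constant $1$. The function $F_j$ has the same expansion, with $H=\bigotimes_\ell P_{i^\ell}g_\ell$.

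For one such term, define $\hat\gamma_\ell$ like $\gamma_\ell$, replacing $g_{\ell'}$ with $\hat g_{\ell',i^{\ell'}}$ when $\ell'<\ell$ and with $P_{i^{\ell'}}g_{\ell'}$ when $\ell'>\ell$. These replacements are probability densities, so $0\le\hat\gamma_\ell\le\|q\|_\infty$. Moreover $\hat\gamma_\ell$ is independent of $\tilde R^\ell$. Telescoping gives
$$\int q(\hat H-H)=\sum_\ell\int\hat\gamma_\ell\,(\hat g_{\ell,i^\ell}-P_{i^\ell}g_\ell).$$
Since $P_i$ is self-adjoint, we obtain
$$\frac1m\sum_{\tilde R^0}\hat H(Y^\Lambda)-\int qH=\nu_0\big[\hat H(Y^\Lambda)\big]+\sum_{\ell\in\Lambda}\nu_\ell\big[(P_{i^\ell}\hat\gamma_\ell)(Y^\ell)\big].\tag{6}$$

**Proposition A.1 (Bias of the three-level approximation)**

*For all $W\in\mathcal M$ and $j\ge0$, we have $|\int q(F-F_j)|\le C_12^{-8j\sigma}$.*

*Proof.* Put $\bar g_{\ell,i}=g_\ell-P_ig_\ell$. Then $P_i\bar g_{\ell,i}=0$, and $\|\bar g_{\ell,i}\|_2\le C2^{-i\sigma}$ by Lemma B.1. If one factor $u_{\ell_0}$ of a tensor product satisfies $P_iu_{\ell_0}=0$, the same lemma gives
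$$\Big|\int q\bigotimes_\ell u_\ell\Big|=\Big|\int(q-P_i^{\ell_0}q)\bigotimes_\ell u_\ell\Big|\le C2^{-i\sigma}\prod_\ell\|u_\ell\|_2 .\tag{7}$$
Now expand
$$F=\sum_{J\subset\Lambda}\ \bigotimes_{\ell\in J}\bar g_{\ell,2j}\otimes\bigotimes_{\ell\in\Lambda\setminus J}P_{2j}g_\ell$$
and compare with $F_j$ term by term. The factors outside $J$ have bounded norms.

- For $J=\emptyset$, the two terms agree.
- For $J=\{\ell\}$, the difference has the factor $\bar g_{\ell,4j}$. By (7) it contributes at most $C2^{-(4j+4j)\sigma}$.
- For $J=\{\ell,\ell'\}$, the difference has the factor
$$\bar g_{\ell,3j}\otimes\bar g_{\ell',2j}+(\bar g_{\ell,2j}-\bar g_{\ell,3j})\otimes\bar g_{\ell',3j}.$$
By (7) with $i=3j$, it contributes at most $C2^{-(3j+3j+2j)\sigma}$.
- For $|J|\ge3$, the term is absent from $F_j$. By (7) with $i=2j$, it contributes at most $C2^{-(2j+6j)\sigma}$.

Each of these bounds equals $C2^{-8j\sigma}$. ∎

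**Proposition A.2 (Uniform linear expansion)**

*Let*
$$Z(W)=\nu_0\big[F(Y^\Lambda)\big]+\sum_{\ell\in\Lambda}\nu_\ell\big[\gamma_\ell(Y^\ell)\big].$$
*Then $E\max_{\mathcal M_n}Z^2\le C/n$. There is a constant $c_0=c_0(d,\kappa,L)$ such that, for $n$ large and with probability at least $1-n^{-1}$,*
$$\Big|\hat T_{\Lambda,j}(W)-\int qF_j-Z(W)\Big|\le c_0v_j\quad\text{for all }W\in\mathcal M_n,\ j\in\mathcal J_n.$$

*Proof.* On the support of $X$, each of $F(Y^\Lambda)$ and $\gamma_\ell(Y^\ell)$ equals $u_W(WX)$, where $u_W$ is the tensor product of $F$ or $\gamma_\ell$ with the indicator of a fixed cube in the remaining variables. By Lemma B.1 the family $(u_W\circ W)$ is regular. Lemma B.3 gives the first claim.

For the second claim, the signs in the expansion of $\hat F_j$ sum to $1$. It therefore suffices to show that each expression (6) is within $cv_j$ of $Z(W)$. Fix $W$, $j$ and the levels $(i^\ell)$, and put
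$$t=(4d^2+5)\log n,\qquad\rho=2^{2j}/\sqrt n.$$
Then
$$v_j=\rho\sqrt{\log n/n},\qquad\rho\ge(\log n)^{-1/2},\qquad2^{2j}\le n/\log^{3/2}n.$$
Every term $C2^{-2j\sigma}$ below is at most $(\log n)^{-1/2}$ for $n$ large. This is why $c_0$ does not depend on $s$.

We use Bernstein's inequality in the following form: with probability at least $1-2e^{-t}$,
$$|\nu_\ell[u]|\le\sqrt{2t\operatorname{Var}(u)/m}+t\|u\|_\infty/m.\tag{8}$$

**The histograms.** Lemma B.2 applies for $n$ large. Outside an event of probability $cn^2e^{-t}$, it gives for every $\ell\in\Lambda$
$$\epsilon_\ell:=\|\hat g_{\ell,i^\ell}-g_\ell\|_2\le c\Big(\sqrt{2^{i^\ell}/n}+(\log n)^{-1/2}\Big),\qquad\|\hat g_{\ell,i^\ell}\|_\infty\le c\Big(1+\frac{2^{i^\ell}\log n}n\Big).$$
Thus $\epsilon_\ell\le c\rho$ at every level. At level $2j$ we also have $\epsilon_\ell\le c$. At level $3j$ we have $\epsilon_\ell^2\le c\rho$, because $2^{3j}/n=\rho\,2^j/\sqrt n\le\rho$.

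Given the possible patterns of levels, the product of the $\epsilon_\ell$ over any nonempty set of indices is at most $c\rho$. Therefore
$$\|\hat H-F\|_2\le\prod_\ell(\|g_\ell\|_2+\epsilon_\ell)-\prod_\ell\|g_\ell\|_2\le c\rho.$$

In supremum norm, a factor of level $2j$ is at most $c$, and a factor of level $4j$ is at most $c\rho^2\log n$. The product of the factors of level $3j$ is at most
$$c\big(1+2^{6j}n^{-2}\log^2n\big)\le c\rho^2\log n.$$
Since $\rho^2\log n\ge1$, we conclude that $\|\hat H-F\|_\infty\le c\rho^2\log n$.

**Subsample $\tilde R^0$.** Condition on the other subsamples and apply (8). Since $q\le c$,
$$\big|\nu_0[(\hat H-F)(Y^\Lambda)]\big|\le c\rho\sqrt{\frac{\log n}n}+c\,\frac{\rho^2\log^2n}n=cv_j\Big(1+\frac{2^{2j}\log^{3/2}n}n\Big)\le cv_j.$$

**Subsample $\tilde R^\ell$.** The $L_1$ distance between two products of probability densities is at most the sum of the distances between their factors. All supports are bounded, so the histogram bounds for $\ell'<\ell$ give $\|\hat\gamma_\ell-\gamma_\ell\|_\infty\le c\rho$. By Lemma B.1,
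$$\|P_{i^\ell}\hat\gamma_\ell-\gamma_\ell\|_2\le c\rho+C2^{-2j\sigma}\le c\rho.$$
Also $\|P_{i^\ell}\hat\gamma_\ell-\gamma_\ell\|_\infty\le c$. Condition on the subsamples $\ell'<\ell$ and apply (8). Since $v_j\ge n^{-1/2}$,
$$\big|\nu_\ell[(P_{i^\ell}\hat\gamma_\ell-\gamma_\ell)(Y^\ell)]\big|\le c\rho\sqrt{\frac{\log n}n}+c\,\frac{\log n}n\le cv_j.$$

**Union bound.** Adding these bounds shows that (6) is within $cv_j$ of $Z(W)$, outside an event of probability $cn^2e^{-t}$. There are at most $cn^{4d^2+1}$ choices of $W$, $j$ and $(i^\ell)$. The total failure probability is at most $cn^{-2}\le n^{-1}$. ∎

## Appendix 2 – Lemmas

**Lemma B.1 (Regular families)**

*(a) Products, tensor products, and integrals over some of the variables of regular families are regular. The indicator of a fixed cube is regular.*

*(b) If $(u_W)$ is regular on $\mathbb R^d$, so are $(u_W\circ W)$ and $(u_W\circ W^{-1})$.*

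*(c) If $(u_W)$ is regular, then $\|u_W-P_i^\ell u_W\|_2\le C2^{-i\sigma}$.*

*(d) For $A\in\mathcal M$ and $f\in\mathcal B_s$, the family $(f_{WA})$ is regular, and $|G(W)-G(W')|\le C\|W-W'\|^\sigma$.*

*Proof.* (a) For products, use $uv-u'v'=(u-u')v+u'(v-v')$ and the bounds on supremum norms and supports. For integrals, use Cauchy–Schwarz on the bounded support. The indicator of a cube satisfies $\|\Delta_tu\|_2^2\le C\min(1,|t|)$, and $\sigma\le1/2$.

(b) The first three requirements for regularity follow by a change of variables. Inversion maps $\mathcal M$ to itself and is Lipschitz there. For the last requirement it thus suffices to prove, for a regular function $u$ and $B,B'\in\mathcal M$, that
$$\|u\circ B-u\circ B'\|_2\le Ch^\sigma,\qquad h=\|B-B'\|.$$
This is immediate if $h\ge1/(2\kappa)$. Otherwise $B_t=B+t(B'-B)$ satisfies $\|B_t^{-1}\|\le2\kappa$ for $t\in[0,1]$.

Let $u_h$ be the convolution of $u$ with a fixed smooth, compactly supported density rescaled to width $h$. Then $\|u-u_h\|_2\le Ch^\sigma$. Also $\|\nabla u_h\|_2\le Ch^{\sigma-1}$, because the gradient of the kernel has integral zero. Now
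$$u_h(B'x)-u_h(Bx)=\int_0^1\nabla u_h(B_tx)\cdot(B'-B)x\,dt,$$
and the integrand vanishes unless $|x|\le C$. The $L_2$ norm of this difference is at most $Ch\|\nabla u_h\|_2\le Ch^\sigma$. The triangle inequality gives the claim.

(c) Let $b_\ell$ be the $\ell$th basis vector. Jensen's inequality on each dyadic interval gives
$$\|u-P_i^\ell u\|_2^2\le2^i\int_{|t|\le2^{-i}}\|\Delta_{tb_\ell}u\|_2^2\,dt\le C2^{-2i\sigma}.$$

(d) The function $f_A$ is regular, and $f_{WA}=|\det W|^{-1}f_A\circ W^{-1}$. The factors $|\det W|^{\pm1}$ are bounded and Lipschitz on $\mathcal M$, so (b) applies. By (a), the families $q$ and $F$ of Appendix 1 are regular. Hence $T_\Lambda=\int qF$ is bounded and $\sigma$-Hölder in $W$, and so is $G$. ∎

**Lemma B.2 (Deviations of a histogram)**

*Let $1\le t\le\min(2^i,\sqrt m)$. With probability at least $1-c2^ie^{-t}$,*
$$\|\hat g_{\ell,i}\|_\infty\le c(1+2^it/m),\qquad\|\hat g_{\ell,i}-P_ig_\ell\|_2\le c\sqrt{2^i/m}.$$

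*Proof.* At most $c2^i$ cells meet the support of $g_\ell$. Each cell count is binomial with mean at most $cm2^{-i}$. By Bernstein's inequality, it exceeds twice its mean plus $t$ with probability at most $e^{-t}$. This proves the first bound.

For the second, we use the inequality of Bousquet (2002). Let $\zeta$ be the supremum of $\sum_{k\le m}u(X_k)$ over a countable class of centred functions bounded by $b$, with variances at most $v$. Then, with probability at least $1-e^{-t}$,
$$\zeta\le E\zeta+\sqrt{2t(mv+2bE\zeta)}+bt/3\le2E\zeta+\sqrt{2tmv}+4bt/3.$$
Apply this to a countable dense subset of the unit ball of the range of $P_i$, after centring. Then
$$\zeta=m\|\hat g_{\ell,i}-P_ig_\ell\|_2,\qquad v\le\|g_\ell\|_\infty,\qquad b\le2^{1+i/2},\qquad E\zeta\le\sqrt{m2^i}.$$
The conditions on $t$ make the resulting bound at most $c\sqrt{m2^i}$. ∎

**Lemma B.3 (Maximum of a linear statistic)**

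*If $(u_W)$ is regular on $\mathbb R^d$, then $E\max_{W\in\mathcal M_n}\nu_\ell[u_W(X)]^2\le C/n$.*

*Proof.* Let $k_n=\lceil4\log_2n\rceil$. For $0\le k<k_n$, let $\pi_k$ map $\mathcal M$ to a nearest point of a $2^{-k}$-net with at most $c2^{kd^2}$ points. Let $\pi_{k_n}$ be the identity on $\mathcal M_n$. For $W\in\mathcal M_n$, write
$$u_W=u_{\pi_0W}+\sum_{k=1}^{k_n}\big(u_{\pi_kW}-u_{\pi_{k-1}W}\big).$$
At step $k$, including $k=0$, at most $c2^{2kd^2}$ distinct functions occur. They are bounded by $C$. Their variances are at most $C2^{-2k\sigma}$, because $f_A$ is bounded.

Apply (8) with a union bound and integrate the tail. The maximum at step $k$ then has root mean square at most
$$C\Big(2^{-k\sigma}\sqrt{(k+1)/n}+(k+1)/n\Big).$$
Summing over $k\le k_n$ gives $C(n^{-1/2}+n^{-1}\log^2n)\le Cn^{-1/2}$. ∎

**Lemma B.4 (Bilinear form in random signs)**

*Let $\omega,\omega'$ be independent uniform sign vectors. If $\|B\|^2\le1/2$, then $E\exp(\omega^TB\omega')\le\exp(\|B\|_{HS}^2)$.*

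*Proof.* Let $\xi$ be an independent standard Gaussian vector, and let $\lambda_k$ be the singular values of $B$. Using $\cosh x\le e^{x^2/2}$ twice,
$$Ee^{\omega^TB\omega'}\le Ee^{|B^T\omega|^2/2}=Ee^{\omega^TB\xi}\le Ee^{|B\xi|^2/2}=\prod_k(1-\lambda_k^2)^{-1/2}.$$
Finally, $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. ∎
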